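\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\textbf{Asymptotic representations under every copula: an exact criterion for rank statistics with Lipschitz or bounded-variation scores}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
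Spearman's rho is asymptotically normal under every distribution with continuous margins. We determine which rank statistics $n^{-1}\sum_iJ(R_i/(n+1))$ share this property. The observations are i.i.d.\ in any fixed dimension, and $J$ belongs to a class of bounded scores containing all Lipschitz functions and all right-continuous functions of bounded Hardy--Krause variation. Root-$n$ normality under every copula is equivalent to a representation by a sum of independent terms under every copula. It is also equivalent to differentiability of $x\mapsto\E J(U+x)$ at the origin for every random vector $U$ with uniform margins. For scores of bounded variation this reduces to an explicit test on the measures generated by $J$, which in two dimensions involves a local form of Kendall's tau. For bivariate scores of bounded variation whose measures have absolutely continuous margins, we also find the exact condition on the copula under which all of them have such a representation. Pointwise differentiability does not decide the question: we give a score that passes the test although it is non-differentiable at almost every point of its own measure.
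\end{abstract}

\section{Introduction}

Many nonparametric measures of association are averages of a score function $J$ evaluated at the normalized ranks. The score $uv$ gives Spearman's rho, $|u-v|$ gives Spearman's footrule, $|u+v-1|-|u-v|$ gives Gini's gamma, and the indicator of a quadrant gives Blomqvist's beta. The population value of each is an affine function of $\int J\,dC$, where $C$ is the copula of the observations. A test of independence needs the distribution of the statistic under one copula only. A nonparametric confidence interval needs it under a copula about which nothing is known.

The usual tool is an asymptotic representation of the statistic as a sum of independent variables. Xia, Guan and Xu \cite{XGX} obtained one for the footrule under independence. They first replaced the empirical distribution functions by the true ones, and then took a H\'ajek projection. They name multivariate extensions, power analysis and nonparametric confidence intervals among the purposes of such representations. This leads to the question studied here: for which scores does a representation exist \emph{whatever the dependence}?

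For Spearman's rho the answer is positive by the theory of U-statistics \cite{Hoe}. For simple linear rank statistics, which involve a single ranking, H\'ajek \cite{Haj} showed that absolute continuity of the score can replace smoothness of the distributions. For rank correlations there are two families of sufficient conditions. The first asks the score to be smooth. This is the approach of Ruymgaart, Shorack and van Zwet \cite{RSZ} for product scores, extended to finitely many jumps in \cite{Ruy}, and of \cite{VW} for general scores. The second lets the score have bounded variation and asks the copula to have continuous partial derivatives \cite{FRW,Seg,BBV}. The footrule and Gini's gamma are treated in this way in \cite{GNB}, and \cite{BSV} obtains $L^p$ convergence of the empirical copula process when the derivatives are continuous almost everywhere. Radulovi\'c, Wegkamp and Zhao \cite{RWZ} develop both families side by side. Copulas can, however, fail to be differentiable on large sets \cite{DT}. To our knowledge, no necessary and sufficient condition on the score has been published.

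We give such a condition for a class of bounded scores containing the Lipschitz scores and the right-continuous scores of bounded variation. First, normality under every copula forces a representation under every copula, and both can be decided by shifting the argument of $J$ by a constant vector (Theorem \ref{T2}). Second, for scores of bounded variation no copula has to be examined, because it suffices to test the score against itself (Theorem \ref{T3}). Third, for bivariate scores of bounded variation whose measures have absolutely continuous margins, we give the linear term and the remainder under an arbitrary copula (Theorem \ref{T4}). The same test then identifies the copulas under which the remainder vanishes for all these scores (Theorem \ref{T5}).

The proof starts from the empirical process lemma used in \cite{XGX} and then needs two further ideas. To pass from normality to differentiability, we mix a small amount of an arbitrary copula into a smooth one and read off the derivative from the moment generating function of the limit. To remove the quantifier over copulas, we show by induction on the dimension that the part of a copula singular to the measure of the score causes no new obstruction.

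\section{Asymptotic representations}

Table \ref{tab} lists the main objects. All proofs are in Appendix \ref{app}.

\begin{table}[htbp]
\centering
\caption{Main notation.}\label{tab}
\begin{tabular}{lcc}
\toprule
& Notation & Location\\
\midrule
Rank statistic and population value & $T_n,\ \theta$ & Formula \eqref{Tn}\\
Mean of the shifted score & $\Gamma_C$ & Formula \eqref{Gamma}\\
Influence function & $\psi$ & Formula \eqref{psi}\\
Bivariate remainder & $Q_n$ & Formula \eqref{Qn}\\
\bottomrule
\end{tabular}
\end{table}

Let $X_1,\dots,X_n$ be i.i.d.\ in $\R^d$, $d\ge2$, with continuous margins $F_1,\dots,F_d$. The vectors $U_i=(F_j(X_{ij}))_{j\le d}$ have a law $C$ with uniform margins, the copula. Let $R_i=(R_{ij})_{j\le d}$ be the vector of coordinatewise ranks of $X_i$. For a score $J:(0,1)^d\to\R$ put
\begin{equation}\label{Tn}
T_n=\frac1n\sum_{i=1}^nJ\Big(\frac{R_i}{n+1}\Big),\qquad \theta=\int J\,dC .
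\end{equation}
We write $\G_nf=n^{-1/2}\sum_i\{f(U_i)-\int f\,dC\}$ and $\hat F(z)=(\hat F_j(z_j))_{j\le d}$, where $\hat F_j(s)=(n+1)^{-1}\sum_i\I(U_{ij}\le s)$. Inequalities between vectors are coordinatewise.

\begin{definition}
The score $J$ is \emph{dominated} if there is a finite positive measure on $(0,1)$, with distribution function $M$, such that
\begin{equation}\label{dom}
|J(z)-J(z')|\le\sum_{j=1}^d|M(z_j)-M(z_j')|\qquad\text{for all }z,z'.
\end{equation}
It is \emph{absolutely dominated} if $M$ can be chosen absolutely continuous.
\end{definition}

Lipschitz scores are absolutely dominated, and the scores of bounded variation in \eqref{BV} below are dominated. We extend a dominated score to $[0,1]^d$ by taking limits, and then to $\R^d$ by projecting onto the cube. This preserves \eqref{dom}.

Adding a dominated \emph{additive} function $\sum_jg_j(z_j)$ to $J$ changes $T_n-\theta$ by a constant of order $1/n$. We may therefore always pass to the \emph{centred} version of $J$, whose integral over any $d-1$ of the coordinates is zero.

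The first representation is a standard consequence of empirical process theory; compare \cite{VW,XGX}.

\begin{theorem}[\textbf{The first asymptotic representation}]\label{T1}
For every dominated score and every copula,
\begin{equation}\label{first}
\sqrt n(T_n-\theta)=\G_nJ+\sqrt n\int\{J(\hat F(z))-J(z)\}\,dC(z)+o_p(1).
\end{equation}
\end{theorem}

The difficulty lies in the integral, which need not be asymptotically linear in $\hat F$. Define
\begin{equation}\label{Gamma}
\Gamma_C(x)=\int J(z+x)\,dC(z),\qquad x\in\R^d .
\end{equation}
Throughout, a normal law may have variance zero.

\begin{theorem}[\textbf{The second asymptotic representation and its converse}]\label{T2}
For a dominated score $J$ the following are equivalent.
\begin{enumerate}
\item[(i)] For every copula there are constants $b_n$ such that $\sqrt n(T_n-b_n)$ converges weakly to a normal law.
\item[(ii)] For every copula $C$ there is $\psi\in L^2(C)$ such that
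\begin{equation}\label{second}
\sqrt n(T_n-\theta)=\G_n\psi+o_p(1).
\end{equation}
\item[(iii)] For every copula $C$, the function $\Gamma_C$ is differentiable at $0$.
\end{enumerate}
If they hold, the centred version of $J$ is absolutely dominated. For any absolutely dominated version and any copula $C$, the quotients $\{J(z+he_j)-J(z)\}/h$ then converge weakly in $L^1(C)$ as $h\to0$, where $e_j$ is the $j$th unit vector. If $\dot J_j$ denotes the limit, one may take
\begin{equation}\label{psi}
\psi(u)=J(u)+\sum_{j=1}^d\int\I(u_j\le z_j)\,\dot J_j(z)\,dC(z).
\end{equation}
\end{theorem}

We call a dominated score \emph{universal} if it satisfies (i)--(iii).

\begin{remark}
The implication from (i) to (iii) fails for a single copula. Under the comonotone copula the footrule is constant, although $\Gamma_C(x)=|x_1-x_2|+O(|x|^2)$. Moreover, a nonlinear Lipschitz function of a Gaussian vector can be exactly normal, as $2ab/\sqrt{a^2+b^2}$ shows \cite{She}. Earlier converses deduce differentiability of a functional from regularity of an estimator \cite{vdV91} or from consistency of the bootstrap \cite{FS}. Here only the limit laws under fixed distributions are used.
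\end{remark}

We now remove the quantifier over copulas. Up to an additive function, a right-continuous score of bounded Hardy--Krause variation has the form
\begin{equation}\label{BV}
J(z)=\sum_{S\subseteq\{1,\dots,d\},\ |S|\ge2}\mu^S\big((0,z_S]\big),
\end{equation}
where $\mu^S$ is a finite signed measure on $(0,1)^S$; see \cite{AD}. For nonempty $S$, let $\bar\mu_S$ be the sum over $S'\supseteq S$, $|S'|\ge 2$, of the $S$-margins of $|\mu^{S'}|$. When $d=2$ there is a single measure $\mu=\mu^{\{1,2\}}$, and the $\bar\mu_S$ are $|\mu|$ and its two margins.

\begin{definition}
Let $\lambda$ be a finite positive measure on $(0,1)^S$ whose one-dimensional margins have bounded densities. For a dyadic cube $B$ with $\lambda(B)>0$, let $D^B$ be the difference of two independent points drawn from $\lambda$ conditioned on $B$. We call $\lambda$ \emph{self-differentiable} if the distribution function of every $D^B$ is differentiable at the origin.
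\end{definition}

Every finite positive measure $\rho$ with marginal densities $\rho_j$ has the same null sets as a measure with bounded marginal densities, for instance $\{1+\sum_j\rho_j(z_j)\}^{-1}\rho(dz)$. We call any such measure a \emph{normalization} of $\rho$.

\begin{theorem}[\textbf{The criterion on the score}]\label{T3}
The score \eqref{BV} is universal if and only if
\begin{enumerate}
\item[(a)] $\bar\mu_{\{j\}}$ is absolutely continuous for every $j$, and
\item[(b)] for every $S$ with $|S|\ge2$, a normalization of $\bar\mu_S$ is self-differentiable.
\end{enumerate}
The choice of the normalizations is immaterial. In two dimensions, self-differentiability means that each $D=D^B$ satisfies, as $h\downarrow0$,
\begin{equation}\label{Kendall}
\mathrm P(|D_1|\le h,\ |D_2|\le h)=o(h),\qquad
\E\big[\sgn(D_1D_2)\,\I(|D_j|\le h)\big]=o(h),\quad j=1,2 .
\end{equation}
\end{theorem}

The second part of \eqref{Kendall} says that Kendall's tau, computed over the pairs that are nearly tied in one coordinate, tends to zero.

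In two dimensions we can also describe what happens when the criterion fails. Suppose that $|\mu|$ has absolutely continuous margins, and write $\mu(du,dv)=du\,\kappa_u(dv)=dv\,\kappa_v'(du)$. Define the \emph{mid-derivatives}
\begin{equation}\label{mid}
\dot J_1(u,v)=\kappa_u((0,v))+\tfrac12\kappa_u(\{v\}),\qquad
\dot J_2(u,v)=\kappa'_v((0,u))+\tfrac12\kappa'_v(\{u\}).
\end{equation}
They are defined $C$-almost everywhere for every copula $C$, and they do not depend on $C$.

\begin{theorem}[\textbf{The bivariate representation}]\label{T4}
Let $d=2$ and $J(z)=\mu((0,z])$, where $\mu$ is a finite signed measure and $|\mu|$ has absolutely continuous margins. Let $C$ be any copula, and let $C^\mu$ be its absolutely continuous part with respect to $|\mu|$. With $\psi$ given by \eqref{psi} and \eqref{mid},
\begin{equation}\label{Qn}
\begin{aligned}
\sqrt n(T_n-\theta)&=\G_n\psi+Q_n+o_p(1),\\
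Q_n&=\frac{\sqrt n}{2}\int\big\{J(\hat F(z))+J(2z-\hat F(z))-2J(z)\big\}\,dC^\mu(z).
\end{aligned}
\end{equation}
A representation of the form \eqref{second} holds under $C$ if and only if $Q_n=o_p(1)$.
\end{theorem}

For a bivariate copula, viewed also as a distribution function, put
\[
\Delta_C=\{(u,u):C(u,u)=u\}\cup\{(u,1-u):C(u,1-u)=0\}.
\]

\begin{theorem}[\textbf{The criterion on the copula}]\label{T5}
Let $C$ be a bivariate copula. All the scores of Theorem \ref{T4} have a representation \eqref{second} under $C$ if and only if the restriction of $C$ to the complement of $\Delta_C$ is self-differentiable.
\end{theorem}

Finally, universal scores give confidence intervals without any smoothness of the copula.

\begin{corollary}[\textbf{Confidence intervals}]\label{CI}
Let $J$ be universal, taken in an absolutely dominated version. Let $\eta_n\to0$ and $\sqrt n\,\eta_n\to\infty$. Put $\hat U_i=R_i/(n+1)$, and let $\hat\sigma_n^2$ be the sample variance of
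\[
\hat\psi_i=J(\hat U_i)+\frac1n\sum_{j=1}^d\sum_{k=1}^n\I(R_{ij}\le R_{kj})\,\frac{J(\hat U_k+\eta_ne_j)-J(\hat U_k-\eta_ne_j)}{2\eta_n},\qquad i\le n .
\]
Under every copula, $\hat\sigma_n^2\to\sigma^2=\Var\,\psi(U_1)$ in probability. If $\sigma>0$, then $\sqrt n(T_n-\theta)/\hat\sigma_n$ converges weakly to $N(0,1)$.
\end{corollary}

\section{Examples}

We apply the criteria first to familiar families of coefficients, and then to two singular scores.

\subsection{Classical coefficients}

\begin{corollary}\label{classical}
\begin{enumerate}
\item[(a)] For $g$ Lipschitz on $[-1,1]$, the score $g(u-v)$ is universal if and only if $g$ is differentiable at every point of $(-1,1)$.
\item[(b)] For nonconstant right-continuous functions $g_j$ of bounded variation on $(0,1)$, the score $\prod_jg_j(z_j)$ is universal if and only if every $g_j$ is absolutely continuous.
\item[(c)] The score \eqref{BV} is universal if condition (a) of Theorem \ref{T3} holds and, for all $i\ne j$, $\bar\mu_{\{i,j\}}$ vanishes on every graph $\{z_j=g(z_i)\}$ of a Borel function.
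\item[(d)] The score \eqref{BV} is not universal if some $\bar\mu_{\{i,j\}}$, $i\neq j$, gives positive mass to the graph of a monotone function.
\end{enumerate}
\end{corollary}

Part (a) concerns rank distances of the kind studied in \cite{CCR}. Among the scores $|u-v|^p$ with $p\ge1$, the footrule is the only one that is not universal. Blomqvist's beta fails by (b), and Gini's gamma by (d). The multivariate footrule, with score $\max_jz_j-\min_jz_j$, violates (iii) at the comonotone copula.

The measure of the footrule lies on the diagonal, so $Q_n=0$ under independence. Theorem \ref{T4} then gives $\psi(u,v)=|u-v|+u(1-u)+v(1-v)$ up to a constant. This is the second representation of \cite{XGX}.

\subsection{Two singular scores}

Parts (c) and (d) leave out measures carried by irregular graphs. Both outcomes occur there. Write $u=\sum_{k\ge1}d_k4^{-k}$ in base four. For a two-element set $E\subset\{0,1,2,3\}$ let
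\[
f_E(u)=\sum_{k\ge1}2^{-k}\,\I(d_k\in E).
\]
If $U$ is uniform, so is $f_E(U)$. Let $\mu_E$ be the law of $(U,f_E(U))$ and $J_E$ its distribution function. Then $J_E$ is a copula, so it is Lipschitz and of bounded variation.

\begin{proposition}\label{digits}
For every such $E$, the derivative $\partial J_E/\partial u$ fails to exist at $\mu_E$-almost every point. The score $J_{\{1,2\}}$ is universal, and the score $J_{\{1,3\}}$ is not.
\end{proposition}

Take $J_{\{1,2\}}$ both as the score and as the copula. Then each is non-differentiable at almost every point of the measure generated by the other. Nevertheless $T_n$ has the representation \eqref{second}, with the mid-derivatives \eqref{mid} in place of derivatives.

\section{Conclusions}

For a dominated score, asymptotic normality under every copula always comes from a representation by independent terms, and the limiting variance can then be estimated consistently. For scores of bounded variation, Theorem \ref{T3} decides from the score alone whether this happens. The results concern i.i.d.\ data and a fixed copula; we make no claim of uniformity in the copula. Unbounded scores, such as normal scores, lie outside the class considered.

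\appendix
\section{Appendix}\label{app}

A \emph{field} is a map $w(z)=(w_1(z_1),\dots,w_d(z_d))$ with bounded Borel functions $w_j$ on $[0,1]$, and $\|w\|$ is its supremum norm. Let $\mathcal C_0$ be the space of continuous fields with $w_j(0)=w_j(1)=0$. For $h>0$ put
\[
q_h(z,x)=\frac{J(z+hx)-J(z)}h,\qquad \Lambda_h(w)=\int q_h(z,w(z))\,dC(z).
\]
Let $Z_n=\sqrt n(T_n-\theta)$ and $W_n(z)=\sqrt n(\hat F(z)-z)$. Formula \eqref{first} reads $Z_n=\G_nJ+\Lambda_h(W_n)+o_p(1)$ with $h=n^{-1/2}$. By Donsker's theorem, $(\G_n\chi,W_n)\rightsquigarrow(\G\chi,W)$ for each $\chi\in L^2(C)$. Here $\G$ is the $C$-Brownian bridge and $W_j(s)=\G\,\I(z_j\le s)$. Each $W_j$ is a standard Brownian bridge, so $W\in\mathcal C_0$.

Let $\mathcal A_S$ be the set of finite signed measures $\rho$ on $(0,1)^S$ such that $|\rho|$ has marginal densities, denoted $\rho_j$. Let $\mathcal B_S$ be the subset on which these densities are bounded, and $\mathcal B=\mathcal B_{\{1,\dots,d\}}$. If $\nu\in\mathcal B$ is positive and all $\nu_j\le1/2$, then $\nu+\nu^\sharp$ is a copula, where $\nu^\sharp$ has the bounded density
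\begin{equation}\label{complete}
\{1-\nu((0,1)^d)\}^{1-d}\prod_j\{1-\nu_j(z_j)\}.
\end{equation}

\begin{lemma}\label{L1}
Let $J$ be dominated, $w$ a continuous field with modulus of continuity $\omega$, and $w'$ any field. With $r=\max(\|w\|,\|w'\|)$, every copula satisfies
\[
\int|q_h(z,w'(z))-q_h(z,w(z))|\,dC(z)\le2dM(1)\{\|w'-w\|+\omega(hr)\}.
\]
\end{lemma}

\begin{proof}
By \eqref{dom} and Fubini's theorem, the left side is at most $h^{-1}\sum_j\int\mathrm{Leb}(A_{j,t})\,dM(t)$. Here $A_{j,t}$ is the set of $u$ such that $t$ lies between $u+hw_j(u)$ and $u+hw_j'(u)$. For such $u$ we have $|t-u|\le hr$, and hence $|t-u-hw_j(t)|\le h\{\|w'-w\|+\omega(hr)\}$.
\end{proof}

We record two consequences. First, $|\Lambda_h(w)|\le2dM(1)\|w\|$, and $\Gamma_C$ is Lipschitz. So $\Gamma_C$ is differentiable at $0$ as soon as $\sqrt n\{\Gamma_C(x/\sqrt n)-\Gamma_C(0)\}$ converges pointwise to a linear function of $x$.

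Second, suppose that $\Lambda_h\to\Lambda$ pointwise on $\mathcal C_0$ along a subsequence of $h=n^{-1/2}$. Then $\Lambda_h(w_n)\to\Lambda(w)$ whenever $w_n\to w\in\mathcal C_0$ uniformly. The extended continuous mapping theorem \cite[Theorem 18.11]{vdV} gives, along this subsequence,
\begin{equation}\label{CMT}
(\G_n\chi,\ W_n,\ \Lambda_h(W_n),\ \Lambda_h(-W_n))\rightsquigarrow(\G\chi,\ W,\ \Lambda(W),\ \Lambda(-W)).
\end{equation}
The same holds if $dC$ is multiplied by a bounded function in the definition of $\Lambda_h$.

Below we write $z=(u,y)$ with $u=z_1$. For $b\in C_c^\infty((0,1)^{d-1})$ with $\int b=0$, put $J_b(u)=\int J(u,y)b(y)\,dy$.

\begin{lemma}\label{L2}
Let $J$ be centred and dominated, but not absolutely dominated. Then there is a copula $C$ for which $\Gamma_C$ is not differentiable at $0$ and the following holds. There are bounded linear functionals $\Lambda,\ell$ on $\mathcal C_0$, with $\Var\,\ell(W)>0$, such that each of $\Lambda-\ell$, $\Lambda$ and $\Lambda+\ell$ is the pointwise limit of $\Lambda_h$ along a subsequence of $h=n^{-1/2}$.
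\end{lemma}

\begin{proof}
We have $|dJ_b|\le\|b\|_1\,dM$. If every $J_b$ is absolutely continuous, $M$ may be replaced here by its absolutely continuous part $M_{ac}$. Take $b=b_1-b_2$, where the probability density $b_1$ concentrates at $y$ from above and the probability density $b_2$ tends to $1$ in $L^1$. Right-continuity and centring give
\[
|J(u,y)-J(u',y)|\le2|M_{ac}(u)-M_{ac}(u')|.
\]
By assumption this cannot hold for all $d$ coordinates. After relabelling, there are therefore $b$ and a compact Lebesgue-null set $N\subset(0,1)$ with $\int_NdJ_b\ne0$.

We use a classical construction of a Lipschitz function that is non-differentiable on $N$; compare \cite{Zah}. Choose $h_k\in\{n^{-1/2}:n\ge1\}$ and $\delta_k>0$ successively so that
\[
\mathrm{Leb}\{\mathrm{dist}(\cdot,N)\le\delta_k\}\le h_k/k,\qquad (k+1)h_{k+1}<\delta_k .
\]
Let $s_k$ run cyclically through $-1,0,1$. The shells $\{\delta_k\le\mathrm{dist}(\cdot,N)\le kh_k\}$ are disjoint. Choose a bounded function $a$, continuous off $N$ and compactly supported in $(0,1)$, with $\int a=0$ and $a=s_k$ on the $k$th shell for all large $k$. Put $A(t)=\int_0^ta$. Along the indices with $s_k=s$, for every $x\in\R$,
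\begin{equation}\label{osc}
\frac{A(t)-A(t-h_kx)}{h_k}\longrightarrow
\begin{cases}sx,&t\in N,\\ a(t)x,&t\notin N.\end{cases}
\end{equation}
For small $\varepsilon>0$, the function $c(u,y)=1+\varepsilon a(u)b(y)$ is the density of a copula $C$. Centring and integration by parts give $\Gamma_C(xe_1)=-\varepsilon\int A(t-x)\,dJ_b(t)$. By \eqref{osc}, the difference quotients of this function at $0$ have three distinct limit points.

Now let the $w_j$ be smooth and compactly supported in $(0,1)$. Write $f^h$ for the density of the image of $f\,dz$ under the diffeomorphism $z\mapsto z+hw(z)$. Then $\Lambda_h(w)=h^{-1}\int J(c^h-c)\,dz$. For smooth $f$, $(f^h-f)/h\to-\mathrm{div}(fw)$ uniformly. Also $(ab)^h-ab=a^h(b^h-b)+(a^h-a)b$, and $a^h\to a$ in $L^1$. Hence $\Lambda_h(w)$ is the sum of a term with a limit linear in $w$ and of
\[
\frac\varepsilon h\int J_b\,(a^h-a)\,du=\varepsilon\int\frac{A(t)-A(t-hw_1(t))}h\,dJ_b(t)+O(h).
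\]
By \eqref{osc}, the asserted limits hold with $\ell(w)=\varepsilon\int_Nw_1\,dJ_b$. Lemma \ref{L1} extends them to $\mathcal C_0$. Finally, $\Var\,\ell(W)$ is the variance under the uniform law of $u\mapsto\varepsilon\int_{N\cap[u,1)}dJ_b$. This function is a nonzero constant near $0$ and vanishes near $1$, so the variance is positive.
\end{proof}

\begin{lemma}\label{L3}
Let $J$ be absolutely dominated, $m=M'$, and let $C$ be a copula. Along any sequence $h\to0$, the functions $q_h(\cdot,x)$ are uniformly integrable for each $x$. There is a subsequence along which $q_h(\cdot,x)\to q(\cdot,x)$ weakly in $L^1(C)$ for all $x$, where
\begin{equation}\label{qlip}
q(z,0)=0,\qquad |q(z,x)-q(z,x')|\le\sum_j|x_j-x_j'|\,m(z_j).
\end{equation}
We call $q$ a \emph{tangent}. Along this subsequence, for all bounded Borel $\phi$ and all continuous fields $w$,
\begin{equation}\label{qfield}
\int\phi(z)\,q_h(z,w(z))\,dC\longrightarrow\int\phi(z)\,q(z,w(z))\,dC .
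\end{equation}
Under the independence copula the only tangent is $x\cdot\nabla J(z)$.
\end{lemma}

\begin{proof}
The difference $|q_h(z,x)-q_h(z,x')|$ is at most $\sum_j|M(z_j+hx_j)-M(z_j+hx'_j)|/h$. Since the margins of $C$ are uniform, this bound converges in $L^1(C)$ to the bound in \eqref{qlip}. Taking $x'=0$ gives uniform integrability. The Dunford--Pettis theorem and a diagonal argument give weak limits for rational $x$. They satisfy \eqref{qlip} outside one null set, and the same bound extends the convergence to all $x$.

Formula \eqref{qfield} is immediate when the $w_j$ are step functions. It follows for continuous $w$ from Lemma \ref{L1} and \eqref{qlip}. For the last claim, $J$ is absolutely continuous on coordinate lines, with $|\partial_jJ(z)|\le m(z_j)$. So $J\in W^{1,1}_{\rm loc}(\R^d)$, and its difference quotients converge in $L^1$ of the cube.
\end{proof}

Let $\mathcal F$ be the space of $f\in C_c^\infty((0,1)^d)$ whose integral over any $d-1$ coordinates is zero. With $k(s,t)=\min(s,t)-st$, define a field $\gamma^f$ by
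\[
\gamma^f_j(s)=\int k(s,z_j)\,J(z)\,\partial_jf(z)\,dz .
\]

\begin{lemma}\label{L4}
Let $J$ be centred and absolutely dominated, and let $C$ be a copula. At $C$-almost every $z$, either $q_h(z,x)\to0$ for all $x$, or $\{\gamma^f(z):f\in\mathcal F\}=\R^d$.
\end{lemma}

\begin{proof}
We may discard a Lebesgue-null set in each coordinate. Let $E_j$ be the set of $s$ such that $J$ vanishes on the whole slice $\{z_j=s\}$.

Suppose first that some $z_j$ lies in $E_j$. We may assume that it is a density point of $E_j$ at which $M$ is differentiable. Given $x$, choose $s_h\in E_j$ with $s_h=z_j+hx_j+o(h)$. Then $J(z)=0$ and $|J(z+hx)|\le|M(z_j+hx_j)-M(s_h)|=o(h)$. This is the first alternative.

Suppose now that $z_j\notin E_j$ for all $j$, and let $p\in\R^d$ be orthogonal to every $\gamma^f(z)$. We show that $p_1=0$; the other coordinates are treated in the same way. The function $J(z_1,\cdot)$ is continuous and nonzero with integral zero, so it is not constant. Hence $J_b(z_1)\ne0$ for some $b$ in a fixed countable dense family. We may assume that all $J_b$ from this family are differentiable at $z_1$.

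Take $f(u,y)=a(u)b(y)$ with $a\in C_c^\infty(0,1)$ and $\int a=0$. Orthogonality gives
\[
p_1\int k(z_1,u)J_b(u)a'(u)\,du+\int G(u)a(u)\,du=0,
\]
where the continuous function $G$ collects the terms with $j\ge2$ and does not depend on $a$. Thus $p_1k(z_1,\cdot)J_b$ has distributional derivative $G+\text{const}$, so it is continuously differentiable. But $k(z_1,\cdot)J_b$ has a corner at $z_1$. Therefore $p_1=0$.
\end{proof}

For $\rho\in\mathcal A_S$ and $\nu\in\mathcal B_S$ put
\[
\Gamma_{\rho,\nu}(x)=\iint\I(z'\le z+x)\,\rho(dz')\,\nu(dz),\qquad x\in\R^S .
\]
Under $|\rho|\otimes|\nu|$, the variable $z'_j-z_j$ has the continuous density $t\mapsto\int\rho_j(u+t)\nu_j(u)\,du$. Hence, for conjugate exponents $p,p'\in[1,\infty]$,
\begin{equation}\label{Lip}
|\Gamma_{\rho,\nu}(x)-\Gamma_{\rho,\nu}(x')|\le\sum_{j\in S}|x_j-x_j'|\,\|\rho_j\|_p\|\nu_j\|_{p'} .
\end{equation}
Differentiability at $0$ is preserved under convergence in the Lipschitz seminorm. To prove it for $\Gamma_{\rho,\nu}$, we may therefore first approximate $\rho$ in total variation by elements of $\mathcal B_S$, and then approximate $\nu$ in the same way. The restrictions of $\rho$ to the sets $\{\max_j\rho_j(z_j)\le l\}$, $l\to\infty$, are such approximations.

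Call $\rho$ \emph{regular} if $\Gamma_{\rho',\nu}$ is differentiable at $0$ for all finite signed $\rho'\ll|\rho|$ and all $\nu\in\mathcal B_S$. When $|S|=1$, every $\rho\in\mathcal A_S$ is regular, because $\Gamma_{\rho',\nu}$ is continuously differentiable.

\begin{lemma}\label{L5}
Let $\rho\in\mathcal A_S$ with $|S|\ge2$, and suppose that all lower-dimensional margins of $|\rho|$ are regular. This is automatic when $|S|=2$. Let $\lambda$ be a normalization of $|\rho|$.
\begin{enumerate}
\item[(a)] If $\rho'\ll|\rho|$ and $\nu\in\mathcal B_S$ are mutually singular, then $\Gamma_{\rho',\nu}$ is differentiable at $0$.
\item[(b)] If $\Gamma_{\rho,\nu}$ is differentiable at $0$ for all $\nu\in\mathcal B_S$, then $\rho$ is regular.
\item[(c)] $\rho$ is regular if and only if $\lambda$ is self-differentiable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By approximation, assume that $\rho'$ and $\nu$ have disjoint compact supports. Cut both into finitely many small pieces. By bilinearity we may assume that, in some coordinate $j$, one support lies strictly below the other. For $x$ near $0$, the constraint $z_j'\le z_j+x_j$ then holds either never or always. So near $0$, $\Gamma_{\rho',\nu}$ either vanishes or equals the corresponding function for the margins on $S\setminus\{j\}$. The latter is differentiable by hypothesis.

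(b) For a Borel set $A$,
\begin{equation}\label{local}
\Gamma_{\rho|_A,\nu}=\Gamma_{\rho,\nu|_A}+\Gamma_{\rho|_A,\nu|_{A^c}}-\Gamma_{\rho|_{A^c},\nu|_A}.
\end{equation}
The last two terms are differentiable by (a). Linear combinations of the measures $\rho|_A$ are dense among the measures $\rho'\ll|\rho|$.

(c) The distribution function of $D^B$ is a multiple of $\Gamma_{\lambda|_B,\lambda|_B}$, so regularity implies self-differentiability. Conversely, let $\rho'\ll\lambda$ and $\nu\in\mathcal B_S$. The part of $\nu$ singular to $\lambda$ is covered by (a). Approximate $\rho'$, and then the remaining part of $\nu$, by linear combinations of the measures $\lambda|_B$, with $B$ in a common dyadic partition. Pairs of distinct cubes are covered by (a), and pairs of equal cubes by the hypothesis.
\end{proof}

\begin{lemma}\label{L6}
Let $|S|=2$.
\begin{enumerate}
\item[(a)] Let $\rho\in\mathcal A_S$ and $\nu\in\mathcal B_S$, and let $\dot J^\rho$ be the vector of mid-derivatives \eqref{mid} formed from $\rho$. For every $x$,
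\[
\frac{\Gamma_{\rho,\nu}(hx)-\Gamma_{\rho,\nu}(-hx)}{2h}\longrightarrow x\cdot\int\dot J^\rho\,d\nu\qquad(h\downarrow0).
\]
\item[(b)] Let $D$ be the difference of two independent points with a common law $\rho\in\mathcal B_S$. Its distribution function is differentiable at $0$ if and only if \eqref{Kendall} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The proposed limit is bilinear in $(\rho,\nu)$, and $|\int\dot J_j^\rho\,d\nu|\le\int\rho_j\nu_j$. So the claim is preserved by the approximations in the proofs of Lemma \ref{L5}(a) and (c). These reduce it to two cases.

In the first case the supports are separated in one coordinate, say the second. If $\rho$ lies above $\nu$, both sides vanish for small $h$. If $\rho$ lies below $\nu$, let $\tilde\rho,\tilde\nu$ be the densities of their signed first margins. Then $\Gamma_{\rho,\nu}$ has gradient $(\int\tilde\rho\tilde\nu,0)$ at $0$, and $\dot J^\rho(u,v)=(\tilde\rho(u),0)$ holds $|\nu|$-almost everywhere.

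In the second case $\rho=\nu$ is a probability measure, and $\Gamma=\Gamma_{\rho,\rho}$ is the distribution function of $D$. Since $D$ is symmetric with continuous margins,
\[
\Gamma(x)-\Gamma(-x)=\mathrm P(D\le x)-\mathrm P(D\ge x)=\mathrm P(D_1\le x_1)+\mathrm P(D_2\le x_2)-1 .
\]
The density of $D_j$ is continuous and equals $\int\rho_j^2$ at $0$. So the limit is $\frac12\sum_jx_j\int\rho_j^2$. The integral of a mid-distribution function against its own measure is half the squared total mass. Hence $\int\dot J_j^\rho\,d\rho=\frac12\int\rho_j^2$, as required.

(b) The quantity $\Gamma(x)-\Gamma(x_1,0)-\Gamma(0,x_2)+\Gamma(0)$ equals, up to sign, the probability that $D$ lies in the rectangle with opposite corners $0$ and $x$. So $\Gamma$ is differentiable at $0$ if and only if both partial derivatives exist there and the first part of \eqref{Kendall} holds. By symmetry,
\[
\Gamma(h,0)-\Gamma(0)=\mathrm P(0<D_1\le h,\,D_2<0),\qquad
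\Gamma(0)-\Gamma(-h,0)=\mathrm P(0<D_1\le h,\,D_2>0).
\]
The sum of these is $h\int\rho_1^2+o(h)$. Hence the first partial derivative exists if and only if their difference is $o(h)$. This is the second part of \eqref{Kendall} for $j=1$, and $j=2$ is analogous.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Let $\mathcal H$ be the class of functions $\I(s\le z_l)\,J(G_1(z_1),\dots,G_d(z_d))$, with $s\in[0,1]$, $l\le d$ and nondecreasing $G_j$. The indicators and the functions $M\circ G_j$ are monotone and uniformly bounded. Such functions have $L^2$ bracketing entropy $O(1/\varepsilon)$ \cite[Example 19.11]{vdV}. By \eqref{dom}, so does $\mathcal H$. Hence $\mathcal H$ is a Donsker class \cite[Theorem 19.5]{vdV}.

Lemma 19.24 of \cite{vdV} states that $\G_n(f_n-f)=o_p(1)$ if the random functions $f_n$ lie in a Donsker class, $f\in L^2(C)$ and $\int(f_n-f)^2dC=o_p(1)$. Take $f_n=J\circ\hat F$ and $f=J$. The last condition holds by Lemma \ref{L1} and the boundedness of $J$. Since $Z_n=\G_n(J\circ\hat F)+\sqrt n\int(J\circ\hat F-J)\,dC$, the theorem follows.
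\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
The central limit theorem shows that (ii) implies (i). All three statements are unaffected by additive functions. For (iii), this holds because $x\mapsto\int_x^{1+x}g$ is differentiable at $0$ when $g$ is continuous at $0$ and $1$.

Under (i), all subsequential limit laws of $Z_n$ under a given copula $C$ are normal with a common variance, which we denote by $v(C)$. Suppose that the centred score is not absolutely dominated. By Lemma \ref{L2}, (iii) fails. By the same lemma and \eqref{CMT}, $Z_n$ has subsequential limits with variances $\Var\{\G J+\Lambda(W)+s\ell(W)\}$, $s=-1,0,1$. This is a strictly convex function of $s$, so the three values are not all equal, and (i) fails too. We may therefore assume that $J$ is absolutely dominated.

\smallskip
\emph{(iii) implies (ii).} By Lemma \ref{L3}, $x\mapsto\int J(z+x)\,d\nu$ is differentiable at $0$ when $\nu$ has a bounded density. By \eqref{complete}, every $\nu\in\mathcal B$ is a linear combination of copulas and such measures. Hence
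\begin{equation}\label{allnu}
x\mapsto\int J(z+x)\,d\nu(z)\ \text{ is differentiable at $0$ for every }\nu\in\mathcal B .
\end{equation}
Apply this to $d\nu=\phi\,dC$ with $\phi$ bounded. It shows that the tangent under $C$ is unique and has the form $q(z,x)=\sum_jx_j\dot J_j(z)$. By \eqref{qfield} and \eqref{CMT},
\[
\Lambda_h(W_n)=\sum_j\int\dot J_j(z)\,W_{nj}(z_j)\,dC(z)+o_p(1),\qquad h=n^{-1/2}.
\]
Since $W_{nj}(s)=\G_n\I(z_j\le s)+O(n^{-1/2})$ uniformly in $s$, Theorem \ref{T1} gives \eqref{second} with \eqref{psi}.

\smallskip
\emph{(i) implies (iii).} Take $J$ centred. Fix a copula $C$ and a tangent $q$ along a subsequence of $h=n^{-1/2}$. It suffices to show that, for $C$-almost every $z$, $q(z,\cdot)$ is linear and does not depend on the choice of tangent. Fix a Borel function $\phi$ with $0\le\phi\le1/2$, and put
\[
d\nu=\phi\,dC,\qquad H(w)=\int q(z,w(z))\,d\nu(z).
\]

\emph{Step 1: mixing with a smooth copula.} Fix $f\in\mathcal F$ and a small $\delta>0$. Let $C_0$ be the copula with density $c_0=1+\delta f$, and let
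\[
C_\varepsilon=(1-\varepsilon)C_0+\varepsilon(\nu+\nu^\sharp),\qquad 0\le\varepsilon\le1 .
\]
Write $\G^\varepsilon$ and $W^\varepsilon$ for the limit processes under $C_\varepsilon$. By Lemma \ref{L3} and \eqref{CMT}, under $C_\varepsilon$ and along our subsequence,
\[
Z_n\rightsquigarrow L_\varepsilon+\varepsilon H(W^\varepsilon),\qquad
L_\varepsilon=\G^\varepsilon J+\int\nabla J\cdot W^\varepsilon\,d\{(1-\varepsilon)C_0+\varepsilon\nu^\sharp\}.
\]
The pair $(L_\varepsilon,W^\varepsilon)$ is centred Gaussian, and its law does not depend on $q$. Put $\sigma_\varepsilon^2=\Var L_\varepsilon$ and $\gamma_\varepsilon=\E[L_\varepsilon W^\varepsilon]$.

By (i), $L_\varepsilon+\varepsilon H(W^\varepsilon)$ is normal with variance $v(C_\varepsilon)$. Tilting the probability measure by $\exp(tL_\varepsilon-t^2\sigma_\varepsilon^2/2)$ shifts $W^\varepsilon$ by $t\gamma_\varepsilon$. Computing the moment generating function in these two ways gives, for $t\ne0$ and $\varepsilon>0$,
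\begin{equation}\label{mgf}
\frac1{t\varepsilon}\log\E\exp\{t\varepsilon H(W^\varepsilon+t\gamma_\varepsilon)\}
=\E H(W^\varepsilon)+t\,\frac{v(C_\varepsilon)-\sigma_\varepsilon^2}{2\varepsilon}.
\end{equation}
We have $|H(w)|\le dM(1)\|w\|$, each $W_j^\varepsilon$ is a standard Brownian bridge, and $\|\gamma_\varepsilon\|$ is bounded. So the left side equals $\E H(W^\varepsilon+t\gamma_\varepsilon)+O(\varepsilon)$ for fixed $t$.

As $\varepsilon\to0$, the mean and covariance of the Gaussian vector $W^\varepsilon(z)+t\gamma_\varepsilon(z)$ converge for each $z$. By \eqref{qlip} and dominated convergence, $\E H(W^\varepsilon+t\gamma_\varepsilon)\to\E H(W^0+t\gamma_0)$ for every real $t$. The last fraction in \eqref{mgf} depends on neither $t$ nor $q$. Therefore
\begin{equation}\label{affine}
t^{-1}\{\E H(W^0+t\gamma_0)-\E H(W^0)\}\quad\text{depends on neither $t\ne0$ nor $q$.}
\end{equation}

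\emph{Step 2: the direction $\gamma_0$.} We have $L_0=\G^0\psi_0$, where $\psi_0$ is \eqref{psi} formed with $C_0$ and $\partial_jJ$. Integrating over all coordinates except $z_j=s$, put
\[
K_j(s)=\int Jc_0\,dz_{-j}=\delta\int Jf\,dz_{-j},\qquad P_j(s)=\int J\,\partial_jf\,dz_{-j}.
\]
Since $\int(\partial_jJ)\,c_0\,dz_{-j}=K_j'-\delta P_j$ almost everywhere,
\[
\psi_0(u)=J(u)-\sum_j\Big\{K_j(u_j)+\delta\int_{u_j}^1P_j(s)\,ds\Big\}+\text{const}.
\]
Let $V$ have law $C_0$. The $j$th component of $\gamma_0$ at $s$ is $\Cov(\psi_0(V),\I(V_j\le s))$. The variable $J(V)-K_j(V_j)$ is uncorrelated with every function of $V_j$. The terms in braces with index $l\ne j$ have size $O(\delta)$, and $(V_j,V_l)$ has density $1+O(\delta)$. So they contribute $O(\delta^2)$. The remaining term contributes $-\delta\int k(s,t)P_j(t)\,dt$. Thus $\gamma_0=-\delta\gamma^f+O(\delta^2)$ uniformly.

\emph{Step 3: localization.} Let $W^\circ$ consist of $d$ independent Brownian bridges, and put
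\[
\tilde q(z,x)=\E q(z,W^\circ(z)+x)-\E q(z,W^\circ(z)).
\]
In \eqref{affine} take $t=-r/\delta$, divide by $-\delta$, and let $\delta\to0$. It follows that
\[
r^{-1}\int\phi(z)\,\tilde q(z,r\gamma^f(z))\,dC(z)
\]
depends on neither $r\ne0$ nor $q$. Since $\phi$ is arbitrary, for each $f$ and $r$ we have $\tilde q(z,r\gamma^f(z))=r\tilde q(z,\gamma^f(z))$ almost everywhere. For the same reason, any two tangents give the same $\tilde q(z,\gamma^f(z))$ almost everywhere.

Let $r$ run through the rationals and $f$ through a countable $C^1$-dense subset of $\mathcal F$. At almost every $z$ in the second alternative of Lemma \ref{L4}, continuity shows that $\tilde q(z,\cdot)$ is homogeneous of degree one and is the same for the two tangents. It is smooth, being a Gaussian convolution, and hence it is linear. By completeness of the normal location family, $q(z,\cdot)-\tilde q(z,\cdot)$ is constant. Both functions vanish at $0$, so they are equal. At almost every $z$ in the first alternative, every tangent vanishes. This proves (iii).
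\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
For $S'\subset S$, the $S'$-margin of $\bar\mu_S$ is at most $\bar\mu_{S'}$. By Lemma \ref{L5}(c) and induction on $|S|$, conditions (a) and (b) hold, for any choice of normalizations, if and only if every $\bar\mu_S$ belongs to $\mathcal A_S$ and is regular. In that case $\Gamma_C(x)=\sum_S\Gamma_{\mu^S,C_S}(x_S)$ is differentiable at $0$, where $C_S$ is the $S$-margin of $C$. So $J$ is universal.

Conversely, let $J$ be universal. For nonempty $S$ and a dyadic cube $B\subseteq(0,1)^{S^c}$, define a signed measure on $(0,1)^S$ by
\[
\xi_B(A)=\int_B\ \sum_{S'\supseteq S,\ |S'|\ge2}\mu^{S'}\big(A\times(0,y_{S'\setminus S}]\big)\,dy .
\]
If $S^c$ is empty, this means $\xi_B=\mu^S$. Clearly $\xi_B\ll\bar\mu_S$. We claim that
\begin{equation}\label{band}
|\xi_B|(A)=0\ \text{ for all }B\quad\Longrightarrow\quad\bar\mu_S(A)=0 .
\end{equation}
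Indeed, for each Borel subset of $A$ the integrand then vanishes for almost every $y$. By right-continuity it vanishes for all $y\in[0,1)^{S^c}$. Setting coordinates of $y$ equal to zero and using induction on $|S'|$, we see that each summand vanishes separately. This proves \eqref{band}.

For $S=\{1\}$, $\xi_B$ is the derivative of $u\mapsto\int_BJ(u,y)\,dy$. By \eqref{BV}, $J(u,0)=0$, so the integrand equals $J(u,y)-J(u,0)$. Centring $J$ changes this difference only by a function of $y$, and the centred score is absolutely dominated. Hence $\xi_B$ is absolutely continuous. The other coordinates are treated alike, and \eqref{band} gives (a).

Now let $|S|\ge2$, and suppose that $\bar\mu_{S'}$ is regular for all nonempty $S'\subsetneq S$. Given $\nu\in\mathcal B_S$, apply \eqref{allnu} to the product of $\nu$ with Lebesgue measure on $B$, and shift only the coordinates in $S$. The terms of \eqref{BV} with $S'\supseteq S$ add up to $\Gamma_{\xi_B,\nu}$. Each other term is constant or has the form $\Gamma_{\rho,\nu'}$, where $\rho\ll\bar\mu_{S\cap S'}$ and $\nu'$ is a margin of $\nu$. These terms are differentiable at $0$ by the induction hypothesis, and hence so is $\Gamma_{\xi_B,\nu}$. By Lemma \ref{L5}(b), every $\xi_B$ is regular.

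By \eqref{band}, any $\rho'\ll\bar\mu_S$ is a countable sum, convergent in total variation, of measures each absolutely continuous with respect to some $|\xi_B|$. So $\bar\mu_S$ is regular, which completes the induction. The last assertion of the theorem is Lemma \ref{L6}(b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
The score is absolutely dominated. Let $q$ be a tangent under $C$, and let $q^+(z,x)=\{q(z,x)+q(z,-x)\}/2$ be its even part. Lemma \ref{L6}(a), with $\rho=\mu$ and $d\nu=\phi\,dC$, shows that the odd part of $q$ is $x\cdot\dot J(z)$. Lemma \ref{L5}(a) shows that $q^+=0$ almost everywhere with respect to $C-C^\mu$.

Every subsequence has a further subsequence with a tangent. Hence \eqref{qfield} and \eqref{CMT} give, with $h=n^{-1/2}$,
\[
\frac{\Lambda_h(W_n)-\Lambda_h(-W_n)}2=\int\dot J\cdot W_n\,dC+o_p(1),\qquad
\frac{\Lambda_h(W_n)+\Lambda_h(-W_n)}2=Q_n+o_p(1).
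\]
Adding these and using Theorem \ref{T1} yields \eqref{Qn}. Along the subsequence of a tangent we also have
\begin{equation}\label{Qlim}
Q_n\rightsquigarrow Q(W),\qquad Q(w)=\int q^+(z,w(z))\,dC(z),
\end{equation}
jointly with $\G_n\chi\rightsquigarrow\G\chi$ for any $\chi\in L^2(C)$.

Suppose that $Z_n=\G_n\chi+o_p(1)$. Then $Q(W)=\G(\chi-\psi)$ almost surely. Replacing $\G$ by $-\G$ preserves its law, leaves the left side unchanged and changes the sign of the right side. So both sides vanish. This holds for every tangent, and therefore $Q_n=o_p(1)$. The converse follows from \eqref{Qn}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T5}}]
Let $\lambda$ be the restriction in the statement. Two nonconstant indicators are affinely dependent only if they are almost surely equal or complementary. So $W(z)$ has a nonsingular normal law for $z\in(0,1)^2\setminus\Delta_C$. On the two parts of $\Delta_C$ it has the form $(a,a)$ and $(a,-a)$, respectively.

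Suppose that $\lambda$ is self-differentiable, hence regular, and let $J$ be a score as in Theorem \ref{T4}. Split $\mu$ into its parts absolutely continuous and singular with respect to $\lambda$. Regularity and Lemma \ref{L5}(a) show that every tangent has $q^+=0$ $\lambda$-almost everywhere. The functions $u\mapsto J(u,u)$ and $u\mapsto J(u,1-u)$ are differentiable almost everywhere. So for $C$-almost every $z\in\Delta_C$, $q^+(z,\cdot)$ vanishes on the line carrying $W(z)$. Hence $Q(W)=0$ in \eqref{Qlim}, and $Q_n=o_p(1)$.

Conversely, suppose that all these scores have a representation under $C$. Let $q$ be a tangent of the score $\lambda((0,z])$ along a subsequence of $n^{-1/2}$. Let $B$ be a dyadic square. By \eqref{local} and Lemma \ref{L5}(a), along this subsequence the even parts of the difference quotients of the score generated by $\lambda|_B$ converge weakly to $\I_Bq^+$. By Theorem \ref{T4} and \eqref{Qlim}, $\int_Bq^+(z,W(z))\,dC=0$ almost surely.

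There are countably many $B$. So for $C$-almost every $z$ we have $q^+(z,W(z))=0$ almost surely. By continuity, $q^+(z,\cdot)=0$ for $\lambda$-almost every $z$. This holds for every tangent along a subsequence of $n^{-1/2}$. Together with Lemma \ref{L6}(a), it shows that the Lipschitz function $\Gamma_{\lambda|_B,\lambda|_B}$ is differentiable at $0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{CI}}]
The Donsker property of $\mathcal H$ and Lemma \ref{L1} give, uniformly in $s$,
\[
\frac1n\sum_k\I(s\le U_{kj})J(\hat U_k\pm\eta_ne_j)=\int\I(s\le z_j)J(z\pm\eta_ne_j)\,dC+O_p(n^{-1/2}).
\]
Subtract the two versions and divide by $2\eta_n$. The error becomes $o_p(1)$. By Theorem \ref{T2}, the main term converges to $\int\I(s\le z_j)\dot J_j\,dC$. The convergence is uniform in $s$, because uniform integrability makes these functions of $s$ equicontinuous. Since $J$ is uniformly continuous, $\max_i|\hat\psi_i-\psi(U_i)|=o_p(1)$. The function $\psi$ is bounded, so the law of large numbers and Slutsky's lemma finish the proof.
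\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{classical}}]
Under the conditions in (a) and (b), $J$ is absolutely dominated and is differentiable $C$-almost everywhere for every copula $C$. Uniform integrability then gives (iii).

For necessity in (a), apply \eqref{allnu} to length measure on a compact segment of the line $u-v=t$ inside the open square. This gives differentiability of $g$ at $t$. For necessity in (b), Theorem \ref{T2} shows that $u\mapsto J(u,y)-J(u,y')$ is absolutely continuous. For suitable $y,y'$ it is a nonzero multiple of $g_1$. The same applies to the other factors.

(c) Let $\lambda$ be a normalization of $\bar\mu_S$. Its conditional measures $\lambda^{j,u}$ given $z_j=u$ are atomless for almost every $u$. Otherwise, for some $i\ne j$, the graph of a conditional quantile function of $z_i$ given $z_j$, at a rational level, would have positive mass.

We prove by induction on $|S|$ that $\bar\mu_S$ is regular. Divide a dyadic cube $B$ into equal dyadic subcubes $B_l$. By Lemma \ref{L5}(a), $\Gamma_{\lambda|_B,\lambda|_B}-\sum_l\Gamma_{\lambda|_{B_l},\lambda|_{B_l}}$ is differentiable at $0$. By \eqref{Lip} with $p=2$, the sum over $l$ has Lipschitz constant at most $\sum_j\int\sum_l\lambda^{j,u}(B_l)^2\,du$. This tends to zero as the partition is refined, by atomlessness and bounded convergence. So $\lambda$ is self-differentiable, and Lemma \ref{L5}(c) applies.

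(d) Suppose that $J$ is universal. Then $\bar\mu_{\{i,j\}}$ has absolutely continuous margins and is regular. Choose a probability measure $\rho\ll\bar\mu_{\{i,j\}}$ on the graph, with bounded marginal densities. For the difference $D$ of two independent points with law $\rho$, the sign of $D_iD_j$ is almost surely a nonzero constant. Also $\mathrm P(|D_i|\le h)\sim2h\int\rho_i^2$. By Lemma \ref{L6}(b), $\Gamma_{\rho,\rho}$ is not differentiable at $0$, which contradicts regularity.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{digits}}]
Write $f=f_E$, and call $[l4^{-m},(l+1)4^{-m})$ an $m$-interval. Given that $U$ lies in an $m$-interval, $f(U)$ is uniform on a dyadic interval of length $2^{-m}$. So for almost every $u$, the difference quotient of $J_E(\cdot,f(u))$ across the $m$-interval containing $u$ is the fractional part of $2^mf(u)$. For almost every $u$ this does not converge as $m\to\infty$. This proves the first claim.

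Let $E=\{1,2\}$. We check \eqref{Kendall} for $\lambda=\mu_E$, working with the unnormalized measure $\lambda|_B\otimes\lambda|_B$. Take $m$ so large that the first side of $B$ is a union of $m$-intervals. The restriction of $\lambda$ to the strip over an $m$-interval has second marginal density at most $2^{-m}$. Hence the pairs with $|D_2|\le h$ whose first coordinates lie in equal or adjacent $m$-intervals have mass at most $6h2^{-m}$. As $m$ is arbitrary, the first part of \eqref{Kendall} follows.

For pairs from two given distinct $m$-intervals, the sign of $D_1$ is constant and $D_2$ has a continuous density. So these pairs contribute $o(h)$ to the expectation with $j=2$. Together with the preceding bound, this proves the case $j=2$.

Reflecting an $m$-interval about its midpoint replaces $d_k$ by $3-d_k$ for $k>m$. It therefore preserves $f$ almost everywhere and reverses the sign of $D_1$. So pairs from the same $m$-interval contribute zero to the expectation with $j=1$. Pairs from distinct $m$-intervals with $|D_1|\le h$ have mass $O(h^2)$. Thus \eqref{Kendall} holds, and $J_{\{1,2\}}$ is universal.

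Let $E=\{1,3\}$ and put $\tau(h)=\iint_{0<u'-u<h}\sgn\{f(u')-f(u)\}\,du\,du'$. On the four $1$-intervals, the first binary digit of $f$ is $0,1,0,1$. Splitting the integral according to these intervals gives
\[
\tau(1)=\tfrac14\tau(1)+\tfrac{3-1}{16},\qquad
\tau(h)=\tfrac14\tau(4h)+(1-1+1)\tfrac{h^2}2\quad(h\le\tfrac14).
\]
Hence $\tau(1)=1/6$ and $4^m\tau(4^{-m})\ge1/6$ for all $m$. For $B$ equal to the whole square, the expectation in \eqref{Kendall} with $j=1$ is $2\tau(h)$. So \eqref{Kendall} fails, and $J_{\{1,3\}}$ is not universal.
\end{proof}

\end{document}
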